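\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Pc{\mathcal{P}}
\def\Wc{\mathcal{W}}
\def\Lc{\mathcal{L}}
\def\d{\mathrm{d}}
\def\tr{^{\scriptscriptstyle\intercal}}
\def\eps{\varepsilon}
\def\vs{\varsigma}
\def\ep{\hfill$\Box$}
\newcommand{\step}[1]{\medskip\noindent\emph{Step #1}}

\title{Model-free policy gradient for mean-field control\\ with controlled common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a policy gradient formula for entropy-regularised mean-field control in continuous time in which no coefficient of the model appears. The action may enter the drift, the individual volatility and the volatility of an unobserved common noise. The gradient is expressed through values of the critic and through the states, actions and costs of a large population playing the current policy. The method is to pair neighbouring agents and to displace them by the covariance between their scores and their increments. Only first derivatives of the coefficients are needed, and the diffusion may degenerate. Without common noise, we recover the theorem of Frikha, Germain, Lauri\`ere, Pham and Song under weaker assumptions, and replace its model-dependent term by an observable one.
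\end{abstract}

\section{Introduction}

\emph{Mean-field control} (MFC) describes a planner who chooses one policy for a large number of interacting agents so as to minimise their average cost. In many applications the agents are also exposed to a \emph{common noise}, and they choose their exposure, as investors in a single market do. The theory is presented in \cite{CD18}.

When the model is unknown, the policy has to be found by \emph{reinforcement learning}. For one controlled diffusion, Jia and Zhou \cite{JZ22}, building on \cite{WZZ20}, expressed the gradient of the cost of a randomised policy through observations and the value function of that policy (the critic). Frikha, Germain, Lauri\`ere, Pham and Song \cite[Theorem 3.1]{FGLPS} extended this representation to MFC. Their formula has an additional term $\mathcal H_\theta$, which accounts for the response of the population. This term contains the unknown drift and diffusion coefficients, so the formula can be evaluated only if one knows how the action enters the dynamics; see also \cite{PW23}. The theorem also requires mixed derivatives of high order, and it does not allow common noise.

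Later work has addressed these points in several ways. Bayraktar, Hernandez, Yan and Zhu \cite{BHYZ} split the infinite-horizon gradient into an individual and a population advantage; their scheme is model-based. Wei and Yu \cite{WY25} learn an additional $q$-function by running test policies, and Ren, Wei, Yu and Zhou \cite{RWYZ} extend this method to controlled common noise. Cheng, Guo, Pham and Zhang \cite{CGPZ} obtain a model-free gradient from an advantage-rate function, which is identified from the dynamics under neighbouring parameters. They assume a $C^{1,2}$ value function and have no common noise, but they allow interaction through the law of the actions, which we do not. Linear quadratic problems with common noise are treated in \cite{FPS24} by perturbing the parameter. In discrete time, the estimators of \cite{MPR26,JMHP26} perturb the population law that is fed to the simulator.

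In this paper we show that, given the critic, the gradient can be read from a population that plays the current policy. Divide time into short blocks. At the start of a block, pair each agent $i$ with a nearby agent $i'$. During the block, accumulate
\[
\tfrac12\,(\text{score of }i-\text{score of }i')\times(\text{increment of }X^i-\text{increment of }X^{i'}).
\]
At the end of the block, shift the recorded position of each agent by a small multiple of this vector, and note how the critic changes. Our main result, Theorem \ref{thm:free}, states that these changes, together with the usual cost term, add up to the policy gradient. It holds with controlled and unobserved common noise, and it uses no $q$-function, no test policy and no derivative of the critic. To our knowledge, no such representation was available for general coefficients, even without common noise. It rests on Theorem \ref{thm:grad}, which extends \cite[Theorem 3.1]{FGLPS} to controlled common noise and to once differentiable coefficients. At this regularity the PDE arguments of \cite{FGLPS,BHYZ,CGPZ} do not apply. Neither does the usual maximum principle \cite{CD15}, since the square root of the averaged diffusion matrix need not be differentiable.

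Several ingredients are borrowed. Munos \cite{Mu06} multiplied state increments by scores for deterministic systems, and comparing two samples drawn from the same state is the leave-one-out baseline of \cite{KHW19}. The adjoint equation is modelled on \cite{CD15}. Adapted rotations of Brownian motion are a classical variation on path space \cite{Dr92}, and our splitting of matrices comes from the Wasserstein geometry of Gaussian laws \cite{Ta11}. The large-population limit is identified as in \cite{KX99}.

Section \ref{sec:form} formulates the problem, and Section \ref{sec:PG} states the results and the associated algorithm. Section \ref{sec:LQ} treats the linear quadratic case and Section \ref{sec:ex} gives three examples. The proofs are in Appendices \ref{app:A} and \ref{app:B}.

\medskip
\noindent{\bf Notations.} We write $M:N={\rm Tr}(M\tr N)$, $|M|$ for the Frobenius norm, and $M^+$ for the Moore--Penrose inverse. The space $\Pc_2=\Pc_2(\R^d)$ carries the Wasserstein distance $\Wc_2$. For $m\in\Pc_2$, $\bar m$ is the mean, $M_2(m)=(\int|x|^2\d m)^{1/2}$, and $w(x,m)=1+|x|+M_2(m)$. A function $\varphi$ is \emph{differentiable} at $(\theta,x,m)$ if there are vectors $\partial_\theta\varphi$, $\partial_x\varphi$ and a Lions derivative $\partial_\mu\varphi\in L^2(m;\R^d)$ such that
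\begin{align*}
\varphi(\theta',x',m')-\varphi(\theta,x,m)&=\partial_\theta\varphi\cdot(\theta'-\theta)+\partial_x\varphi\cdot(x'-x)+\E[\partial_\mu\varphi(\xi)\cdot(\xi'-\xi)]\\
&\quad+o\big(|\theta'-\theta|+|x'-x|+\|\xi'-\xi\|_{L^2}\big),
\end{align*}
uniformly over pairs $\xi\sim m$, $\xi'\sim m'$. Derivatives of Borel functions have jointly Borel versions (for $\partial_\mu$, by the measurable Radon--Nikodym theorem), and we always use these.

\section{Exploratory formulation with common noise}\label{sec:form}

Let $A$ be the action space. The Borel functions $b,\sigma,\sigma^0,f$ on $\R^d\times\Pc_2\times A$ take values in $\R^d$, $\R^{d\times p}$, $\R^{d\times p_0}$ and $\R$, and $g(x,m)$ is the terminal cost. We consider randomised policies $\pi_\theta(\d a|s,x,m)=p_\theta(s,x,m,a)\nu(\d a)$, with $\theta$ in an open subset $\Theta$ of a Euclidean space. For a temperature $\lambda\ge0$, the regularised running cost is $c_\theta=f+\lambda\log p_\theta$.

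A policy is executed on a grid $t_k=kh$ of $[0,T]$, as in \cite{JOZ25}. There are $N$ agents with i.i.d.\ initial states of law $\mu$, and $\mu^N_s=\frac1N\sum_i\delta_{X^i_s}$. At time $t_k$ they draw actions $\alpha^i_k\sim\pi_\theta(\cdot|t_k,X^i_{t_k},\mu^N_{t_k})$, independently given the past. On $[t_k,t_{k+1}]$,
\begin{equation}\label{Nsys}
\d X^i_s=b(X^i_s,\mu^N_s,\alpha^i_k)\d s+\sigma(X^i_s,\mu^N_s,\alpha^i_k)\d W^i_s+\sigma^0(X^i_s,\mu^N_s,\alpha^i_k)\d B_s,
\end{equation}
where $B,W^1,\dots,W^N$ are independent Brownian motions. The planner sees states, actions and costs on the grid, and does not see $B$.

To describe the limit $N\to\infty$, $h\to0$, introduce the following functions of $(s,x,m)$:
\begin{align*}
b_\theta&=\int_A b\,\d\pi_\theta,\qquad \gamma_\theta=\int_A\sigma^0\,\d\pi_\theta,\qquad \ell_\theta=\int_A c_\theta\,\d\pi_\theta,\\
\Sigma_\theta&=\int_A\big[\sigma\sigma\tr+(\sigma^0-\gamma_\theta)(\sigma^0-\gamma_\theta)\tr\big]\d\pi_\theta,\qquad \vs_\theta=\Sigma_\theta^{1/2}.
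\end{align*}
The exploratory dynamics started at time $t$ from $\mu\in\Pc_2$ are
\begin{equation}\label{MKV}
\d X_s=b_\theta(s,X_s,\mu_s)\d s+\vs_\theta(s,X_s,\mu_s)\d W_s+\gamma_\theta(s,X_s,\mu_s)\d B_s,\qquad \mu_s=\Lc(X_s|B).
\end{equation}
Here $W$ is $d$-dimensional, $W$ and $B$ start at time $t$, and $X_t=\xi\sim\mu$ is independent of them. Randomisation thus turns part of the common noise into individual noise, as observed in \cite{RWYZ,DL26}. Given a discount rate $\beta\ge0$, the social cost is
\[
J_\theta(t,\mu)=\E\Big[\int_t^Te^{-\beta(s-t)}\ell_\theta(s,X_s,\mu_s)\d s+e^{-\beta(T-t)}g(X_T,\mu_T)\Big].
\]
Let $\check X$ be a tagged agent. It starts from $x$ and solves the SDE in \eqref{MKV} with the same $B$ and the same flow $(\mu_s)$, but with its own noise $\check W$. Replacing $X$ by $\check X$ in the last display defines $V_\theta(t,x,\mu)$, and $J_\theta(t,\mu)=\int V_\theta(t,x,\mu)\mu(\d x)$. The setting of \cite{FGLPS} is the case $\sigma^0=0$.

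\section{Policy gradient method}\label{sec:PG}

We fix $\theta\in\Theta$. A dot denotes the partial derivative at $\theta$ with respect to one arbitrary coordinate. For instance, $\dot b$ is this derivative of $b_\theta$.

\subsection{Policy gradient representation}

\begin{Assumption}\label{H1}
(i) There is $L$ such that, for $\theta'$ near $\theta$ and all $s,x,x',m,m'$, each $\varphi\in\{b,\vs,\gamma\}$ satisfies $|\varphi_{\theta'}(s,0,\delta_0)|\le L$ and
\begin{align*}
|\varphi_{\theta'}(s,x,m)-\varphi_{\theta'}(s,x',m')|&\le L\big(|x-x'|+\Wc_2(m,m')\big),\\
|\varphi_{\theta'}(s,x,m)-\varphi_\theta(s,x,m)|&\le L\,w(x,m)\,|\theta'-\theta|.
\end{align*}
The same holds for $\ell$ and $g$, with the two right-hand sides multiplied by
\[
\big(w(x,m)+w(x',m')\big)\big(1+M_2(m)+M_2(m')\big)^q,
\]
where $(x',m')=(x,m)$ in the second one. Here $q\ge0$ is arbitrary if $\sigma^0=0$, and $q=0$ otherwise.

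(ii) For each $s$, the averaged coefficients $b,\gamma,\Sigma,\ell$ and the function $g$ are differentiable at $(\theta,x,m)$ for all $(x,m)$.
\end{Assumption}

Part (i) makes \eqref{MKV} well posed. We do not assume that $\vs$ is differentiable or invertible. Set
\[
H(s,x,m;y,\Gamma,z)=y\cdot\dot b(s,x,m)+\tfrac12\Gamma:\dot\Sigma(s,x,m)+z:\dot\gamma(s,x,m).
\]

\begin{Theorem}\label{thm:grad}
Under Assumption \ref{H1}, for every $(t,\mu)$ the map $(\theta',m)\mapsto J_{\theta'}(t,m)$ is differentiable at $(\theta,\mu)$. The process $Y_s=\partial_\mu J_\theta(s,\mu_s)(X_s)$ has a continuous modification with $\E\sup_s|Y_s|^2<\infty$ and
\begin{equation}\label{dY}
\d Y_s=\psi_s\,\d s+\Gamma_s\,\vs_\theta(s,X_s,\mu_s)\,\d W_s+Z^0_s\,\d B_s .
\end{equation}
The processes $\psi,\Gamma,Z^0$ are progressive for the filtration of $(X,B)$, the matrix $\Gamma$ is symmetric, and $\psi,\Gamma\vs_\theta,Z^0$ belong to $L^2(\d s\otimes\P)$. Moreover,
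\begin{equation}\label{grad}
\dot J(t,\mu)=\E\int_t^Te^{-\beta(s-t)}\Big[\dot\ell(s,X_s,\mu_s)+H(s,X_s,\mu_s;Y_s,\Gamma_s,Z^0_s)\Big]\d s .
\end{equation}
\end{Theorem}
{\bf Proof.} See Appendix \ref{app:grad}. \ep

\begin{Corollary}\label{cor:V}
Under Assumption \ref{H1}, $V$ is differentiable at $(\theta,x,\mu)$ for every $(t,x,\mu)$. With $\check\mu_s=\Lc(\check X_s|B)$, the processes
\[
Y^1_s=\partial_xV_\theta(s,\check X_s,\mu_s),\qquad Y^2_s=\int\partial_\mu V_\theta(s,x',\mu_s)(X_s)\,\check\mu_s(\d x')
\]
have It\^o modifications. Their integrands against $\check W$ and $W$ respectively have the form $\Gamma^i\vs_\theta$ with $\Gamma^i$ symmetric. If $Z^{0,i}$ are their integrands against $B$, then
\begin{align*}
\dot V(t,x,\mu)=\E\int_t^Te^{-\beta(s-t)}\Big[&\dot\ell(s,\check X_s,\mu_s)+H(s,\check X_s,\mu_s;Y^1_s,\Gamma^1_s,Z^{0,1}_s)\\
&+H(s,X_s,\mu_s;Y^2_s,\Gamma^2_s,Z^{0,2}_s)\Big]\d s .
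\end{align*}
\end{Corollary}
{\bf Proof.} See Appendix \ref{app:cor}. \ep

\begin{Remark}[The case without common noise]\rm
Corollary \ref{cor:V} contains \cite[Theorem 3.1]{FGLPS}. The bounds on the coefficients and their first derivatives in \cite[Assumptions 2.1 and 3.1]{FGLPS} give Assumption \ref{H1}. In that setting $Z^{0,i}=0$, and $Y^1,Y^2$ are $C^{0,1}$ functions of $(s,\check X_s)$ and $(s,X_s)$. The martingale part of such a function is given by the usual chain rule \cite{GR06}. We may therefore take $\Gamma^1=\partial_x^2V_\theta$ and $\Gamma^2=\int\partial_v\partial_\mu V_\theta\,\d\check\mu_s$. The first line above is then the expectation of the score-weighted integral in \cite{FGLPS}, and the second line is the term $\mathcal H_\theta[V_\theta]$.
\end{Remark}

\subsection{Model-free representation}

The function $H$ depends on the model, and we now eliminate it. Let $t=0$, and let $S=\dot p/p_\theta$ be the score.

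\begin{Assumption}\label{H2}
(i) The functions $b,\sigma,\sigma^0$ are Lipschitz in $(x,m)$, uniformly in $a$. The law $\mu$ has moments of all orders. For each $r\ge2$ there are $C_r,q_r$ such that
\[
\int_A(|b|+|\sigma|+|\sigma^0|)^r\d\pi_\theta\le C_r\,w^r,\qquad \int_A(|S|+|c_\theta|)^r\d\pi_\theta\le C_r\,w^{q_r}.
\]
(ii) Differentiation under the integral is valid, that is, $\int_AS\,\d\pi_\theta=0$ and
\[
(\dot b,\dot\gamma,\dot\ell,\dot\Sigma)=\int_AS\,\Big(b,\ \sigma^0,\ c_\theta,\ \sigma\sigma\tr+(\sigma^0-\gamma_\theta)(\sigma^0-\gamma_\theta)\tr\Big)\d\pi_\theta .
\]
(iii) These four derivatives, and $b_\theta,\gamma_\theta,\Sigma_\theta$, are continuous in $(s,x,m)$.
\end{Assumption}

Consider the system \eqref{Nsys} with $N$ even. Let $S^i_k$ and $c^i_k$ be the values of $S$ and $c_\theta$ at $(t_k,X^i_{t_k},\mu^N_{t_k},\alpha^i_k)$. Choose a block length $\tau$ such that $T/\tau$ and $\tau/h$ are integers, and put $s_j=j\tau$.

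The pairs for the block $[s_{j-1},s_j]$ are formed from the positions at time $s_{j-1}$ by a fixed rule. Partition $\R^d$ into cubes of side $N^{-1/(2d)}$, pair agents within each cube as long as possible, and pair the remaining agents in any way. Pairing only concerns the processing of the data and has no effect on the dynamics. With $i'$ the partner of $i$, define
\begin{equation}\label{defD}
\Delta_jD^i=\frac12\sum_{k:\ s_{j-1}\le t_k<s_j}\big(S^i_k-S^{i'}_k\big)\Big[\big(X^i_{t_{k+1}}-X^i_{t_k}\big)-\big(X^{i'}_{t_{k+1}}-X^{i'}_{t_k}\big)\Big].
\end{equation}
Let $\hat C=\frac hN\sum_{i}\sum_{k:\,t_k<T}e^{-\beta t_k}S^i_kc^i_k$. For $\kappa\in(0,1]$, and for a function $y(s,x,m)$ with values in $\R^d$, set
\begin{align}
\hat G_\kappa&=\hat C+\sum_{j=1}^{T/\tau}\frac{e^{-\beta s_j}}{\kappa}\Big[J_\theta\Big(s_j,\frac1N\sum_{i=1}^N\delta_{X^i_{s_j}+\kappa\Delta_jD^i}\Big)-J_\theta\big(s_j,\mu^N_{s_j}\big)\Big],\label{Gk}\\
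\hat G[y]&=\hat C+\sum_{j=1}^{T/\tau}\frac{e^{-\beta s_j}}N\sum_{i=1}^Ny(s_j,X^i_{s_j},\mu^N_{s_j})\cdot\Delta_jD^i.\label{Gy}
\end{align}
The first estimator uses only values of the critic. The second uses an approximation $y$ of its Lions derivative.

\begin{Theorem}\label{thm:free}
Let Assumptions \ref{H1} and \ref{H2} hold. There are a constant $C$ and a function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, for which the following statements hold.
\begin{enumerate}
\item[(a)] We have
\[
\limsup_{\kappa\to0}\ \limsup_{N\to\infty,\ h\to0}\big|\E\hat G_\kappa-\dot J(0,\mu)\big|\le\omega(\tau),
\]
and $\E|\hat G_\kappa|^2\le C/\tau$ for all $N,h,\kappa$.
\item[(b)] Let $y$ be continuous and bounded by a polynomial in $w$. With $\eps=\max_j\|y(s_j,X_{s_j},\mu_{s_j})-Y_{s_j}\|_{L^2}$,
\[
\limsup_{N\to\infty,\ h\to0}\big|\E\hat G[y]-\dot J(0,\mu)\big|\le\omega(\tau)+C\eps/\sqrt\tau .
\]
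If in addition $|y(s,x,m)-y(s',x',m')|$ is at most a constant times $w(x,m)|s-s'|^{1/2}+|x-x'|+\Wc_2(m,m')$, then $\E|\hat G[y]|^2$ is bounded uniformly in $N,h,\tau$.
\end{enumerate}
If $\dot b$ and $\dot\gamma$ are Lipschitz in $x$, uniformly in $(s,m)$, one can take $\omega(\tau)=C\sqrt\tau$.
\end{Theorem}
{\bf Proof.} See Appendix \ref{app:B}. \ep

\medskip
Letting $\tau\to0$ in (a) gives the exact gradient in terms of observations and critic values. No relation between $N$ and $h$ is required, and we do not claim a rate in these two parameters.

\begin{Remark}[On the role of the pairs]\rm
Let $M=\int\vs_\theta\,\d W$. When the two partners are at the same point, the limit $D$ of the sums \eqref{defD} has drift $\dot b$ and satisfies $\d\langle D,B\rangle=\dot\gamma\,\d s$ and $\d\langle D,M\rangle=\frac12\dot\Sigma\,\d s$. These are the three coefficients of $H$. Thus pairing produces the weight $1$ for the common noise and the weight $\frac12$ for the individual noise, although the planner never separates the two noises.
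\end{Remark}

\subsection{Actor-critic algorithm}

Given a parametric critic $\mathrm J^\eta(s,m)$ and a learning rate $\rho_G$, one iteration reads as follows.
\begin{enumerate}
\item Run an episode of \eqref{Nsys} under $\pi_\theta$.
\item \emph{Critic.} As in \cite{FGLPS}, take a least-squares step that fits $\mathrm J^\eta(t_k,\mu^N_{t_k})$ to the realised cost-to-go, averaged over the agents.
\item \emph{Actor.} Compute \eqref{defD} for each coordinate of the score. Set $\theta\leftarrow\theta-\rho_G\hat G$, where $\hat G$ is \eqref{Gk} with $\mathrm J^\eta$ in place of $J_\theta$, or \eqref{Gy} with $y=\partial_\mu\mathrm J^\eta$.
\end{enumerate}
A uniform error $\eps$ in the critic changes \eqref{Gk} by at most $2T\eps/(\kappa\tau)$. As in \cite{FGLPS}, the critic must be accurate near the flow $(\mu_s)$ and not only on it, so it should also be trained from other initial populations. Example 2 below shows that this requirement cannot be removed. Our results concern the actor step; we do not study the convergence of the whole loop.

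\section{The linear quadratic case}\label{sec:LQ}

Let $b,\sigma,\sigma^0$ be affine in $(x,\bar m,a)$, let $f,g$ be quadratic polynomials in these variables, and let $\mu$ have moments of all orders. Take
\[
\pi_\theta(\cdot|s,x,m)=\mathcal N\big(\phi^\theta_1(s)x+\phi^\theta_2(s)\bar m+\phi^\theta_3(s);\ \phi_4^\theta(s)\big),
\]
where $\phi_4^\theta$ is positive definite, and the $\phi_i^\theta$ and their $\theta$-derivatives are continuous in $(\theta,s)$.

The functions $b_\theta,\gamma_\theta,\Sigma_\theta,\ell_\theta$ are polynomials in $(x,\bar m)$. The only part of Assumptions \ref{H1} and \ref{H2} that needs an argument is the Lipschitz bound for $\vs_\theta$. Write the action as an affine function of a standard Gaussian vector. Then $\Sigma_\theta=\E[\zeta\zeta\tr]$ for the random matrix $\zeta=(\sigma,\sigma^0-\gamma_\theta)$, which satisfies the required bounds in $L^2$. They pass to $\vs_\theta$ by the inequality of Araki and Yamagami \cite{AY81}:
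\[
\big|\E[\zeta\zeta\tr]^{1/2}-\E[\zeta'(\zeta')\tr]^{1/2}\big|\le\sqrt2\,\|\zeta-\zeta'\|_{L^2}.
\]

The expectations of $\bar\mu_s$, of $\bar\mu_s\bar\mu_s\tr$ and of the covariance of $\mu_s$ solve a closed affine system of ODEs. Hence, for some $C^1$ functions $K_0,\dots,K_3$ of time, with $K_2,K_3$ symmetric,
\[
J_\theta(s,m)=\int(x-\bar m)\tr K_3(s)(x-\bar m)\,m(\d x)+\bar m\tr K_2(s)\bar m+2K_1(s)\cdot\bar m+K_0(s).
\]
Theorem \ref{thm:free}(b) applies to $y=2K_3(x-\bar m)+2K_2\bar m+2K_1$ with $\eps=0$. The asymptotic bias is $O(\sqrt\tau)$ and the variance is bounded. The actor step of \cite[Section 4]{FGLPS} requires the matrix that multiplies the action in the drift, whereas \eqref{Gy} does not.

\section{Examples}\label{sec:ex}

In all three examples $d=1$, $f=0$, $\lambda=\beta=0$ and $\mu=\delta_0$.

\subsection{Example 1: exposure to a common risk}

Let $b=\sigma=0$, $\sigma^0=a$, $\pi_\theta=\mathcal N(\theta;1)$ and $g=\bar m^2$. Then $V_\theta=J_\theta=\bar m^2+\theta^2(T-s)$, so $\dot J(0,\mu)=2\theta T$. The formula of \cite{FGLPS}, applied here outside its setting, returns $0$. In \eqref{grad} the whole gradient comes from $Z^0\dot\gamma=2\theta$. With $y=2\bar m$, the estimator \eqref{Gy} is unbiased for all $N,h,\tau$. Indeed,
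\[
\Delta_jD^i=\tfrac12\sum_k(\alpha^i_k-\alpha^{i'}_k)^2(B_{t_{k+1}}-B_{t_k}),
\]
and the average action at time $t_k$ is independent of $\alpha^i_k-\alpha^{i'}_k$. Therefore $\E[2\bar\mu^N_{s_j}\Delta_jD^i]=2\theta\tau$.

\subsection{Example 2: the critic is needed off the flow}

Let $b=a+r\bar m$ with $r\neq0$, $\sigma=1$, $\sigma^0=0$, $\pi_\theta=\mathcal N(\theta;1)$ and $g=x$. At $\theta=0$ we have $\bar\mu_s=0$. Consequently, in the mean-field limit, the law of an agent's states, actions and costs does not depend on $r$. Neither do the flow $(\mu_s)$ and the values $V_0(s,x,\mu_s)=x$. Yet $\dot J(0,\mu)=(e^{rT}-1)/r$, so these data do not determine the gradient.

\subsection{Example 3: the Lipschitz condition on the square root}

Let $A=\{0,1\}$, $b=\sigma^0=0$, $\sigma=a$, $p_\theta(1)=|\theta|^{2r}$ and $g=|x|^{1/r}$, where $|\theta|<1$ and $\frac12<r<1$. Then $\Sigma_\theta$ and $g$ are $C^1$, and $\vs_\theta=|\theta|^r$. The cost $J_\theta(0,\mu)=|\theta|\,\E|W_T|^{1/r}$ is not differentiable at $0$. So the Lipschitz condition on $\vs$ in Theorem \ref{thm:grad} cannot be replaced by a H\"older condition of any smaller exponent.

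\appendix

\section{Proofs of the gradient representations}\label{app:A}

\subsection{Proof of Theorem \ref{thm:grad}}\label{app:grad}

We take $\beta=0$; the general case follows by including the discount factors in $\ell$ and $g$. If $\sigma^0=0$ we discard $B$. The flows below are then deterministic and bounded in $\Pc_2$, so the factor with exponent $q$ acts as a constant. Standard SDE estimates give
\begin{equation}\label{LipJ}
|J_\theta(s,m)-J_\theta(s,m')|\le C\big(1+M_2(m)+M_2(m')\big)^{q+1}\Wc_2(m,m').
\end{equation}

The assertions depend only on the law of $(X,B)$, so we may work on a product space. The first factor carries $B$. The second carries $W$, $\xi$ and an independent uniform variable known at time $t$, so that every coupling with first marginal $\mu$ can be realised as $(\xi,\xi')$. Let $(\mathcal F_s)$ be the resulting filtration. A tilde denotes a copy that is conditionally independent given $B$, and $\tilde\E$ is the expectation over this copy.

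\step{1: The square root.} Fix $s$ and $z=(\theta,x,m)$, and let $\vs=\vs(z)$. Define $\Lambda(R)=R\vs+\vs R\tr$ on $\R^{d\times d}$. For symmetric $\Gamma$,
\begin{equation}\label{adj}
\Gamma:\Lambda(R)=2(\Gamma\vs):R .
\end{equation}
Hence $(\ker\Lambda)^\perp=\{\Gamma\vs:\Gamma\text{ symmetric}\}$. Let $\Pi=\Lambda^+\Lambda$ be the orthogonal projection onto this space. It is a Borel function of $\vs$.

For another point $z'$ and $R=\vs(z')-\vs$, we have
\[
\Sigma(z')-\Sigma(z)=\Lambda(\Pi R)+RR\tr,\qquad \Pi R=\Lambda^+\big(\Sigma(z')-\Sigma(z)-RR\tr\big).
\]
The term $RR\tr$ is of second order, because $\vs$ is Lipschitz. So $z'\mapsto\Pi\vs(z')$, with $\Pi$ frozen at $z$, is differentiable at $z$. It obeys the same Lipschitz bounds as $\vs$, and its dotted derivative $\dot\rho$ satisfies
\begin{equation}\label{rho}
\Lambda(\dot\rho)=\dot\Sigma .
\end{equation}
Let $\partial_\theta F,\partial_xF,\partial_\mu F$ be the derivatives at $z$ of $F=(b,\Pi\vs,\gamma)$. Assumption \ref{H1}(i) gives $|\partial_xF|+\|\partial_\mu F\|_{L^2(m)}\le C$ and $|\partial_\theta F|\le Cw$.

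\step{2: The adjoint equation.} From now on, omitted arguments are $(\theta,s,X_s,\mu_s)$. Define
\[
\mathsf A_s\eta=\partial_xF\,\eta+\tilde\E\big[\partial_\mu F(\tilde X_s)\tilde\eta\big].
\]
These operators between $L^2(\P)$ spaces are bounded uniformly in $s$, and their adjoints are
\[
\mathsf A_s^*\zeta=(\partial_xF)^*\zeta+\tilde\E\big[\partial_\mu F(s,\tilde X_s,\mu_s)(X_s)^*\tilde\zeta\big].
\]
Set $\mathsf l_s=\partial_x\ell+\tilde\E[\partial_\mu\ell(s,\tilde X_s,\mu_s)(X_s)]$, and define $\mathsf g$ from $g$ in the same way at time $T$. These variables are bounded in $L^2$.

Let $(\mathcal G_s)$ be the augmented filtration of $(X,B)$. Regard $\mu_s$ as a given non-anticipative functional of $B$. The equation for $(X,B)$ has pathwise uniqueness, so its martingale problem has a unique solution. By \cite[Theorem III.4.29]{JS03}, this uniqueness implies that $\mathcal G_t=\sigma(\xi)$ up to null sets, and that every $(\mathcal G_s)$-local martingale is, up to its initial value, a stochastic integral against the martingale part of $(X,B)$. A square-integrable $(\mathcal G_s)$-martingale therefore has differential $Z\d W+Z^0\d B$, where $Z,Z^0$ are $(\mathcal G_s)$-predictable and
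\begin{equation}\label{ZP}
Z=Z\vs\vs^+ .
\end{equation}
The operator $\mathsf A_s^*$ preserves $\mathcal G_s$-measurability. The usual contraction argument for Lipschitz backward SDEs, carried out in $(\mathcal G_s)$, thus gives a solution of
\[
\d Y_s=-\big(\mathsf A_s^*(Y_s,Z_s,Z^0_s)+\mathsf l_s\big)\d s+Z_s\d W_s+Z^0_s\d B_s,\qquad Y_T=\mathsf g .
\]
It satisfies \eqref{ZP}, $\E\sup_s|Y_s|^2<\infty$ and $Z,Z^0\in L^2(\d s\otimes\P)$. We identify $Y$ in Step 5. Put $Z^\perp=Z-\Pi Z$.

\step{3: A duality relation.} Fix $u\in[t,T]$ and a bounded progressive process $K$ of antisymmetric matrices. Let $\eps_n>0$ tend to $0$, and let $\theta_n=\theta+\eps_n\vartheta_n$ with $|\vartheta_n|\le1$. Let $\eta_n$ be $\mathcal F_u$-measurable with $\|\eta_n\|_{L^2}\le1$. On $[u,T]$, solve
\[
\d X^n=b^n\d s+\vs^ne^{\eps_nK}\d W+\gamma^n\d B,\qquad X^n_u=X_u+\eps_n\eta_n,
\]
where the superscript $n$ on a coefficient means evaluation at $(\theta_n,s,X^n_s,\Lc(X^n_s|B))$. Let $I_n$ and $I$ be the expected costs of $X^n$ and $X$ on $[u,T]$. Set
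\[
U^n=(X^n-X)/\eps_n,\qquad R^n=(\vs^n-\vs)/\eps_n .
\]
The matrix $e^{\eps K}$ is orthogonal, and $|\vs(e^{\eps K}-\mathrm{Id})|\le\eps|\vs K|$. Gronwall's lemma therefore yields
\begin{equation}\label{gron}
\sup_s\E\big[|U^n_s|^2+|R^n_s|^2\big]\le C_0^2\Big(|\vartheta_n|^2+\E|\eta_n|^2+\E\int_u^T|\vs K|^2\d s\Big),
\end{equation}
with $C_0$ independent of $n$, $u$ and $K$. We claim that
\begin{equation}\label{dual}
\begin{aligned}
\frac{I_n-I}{\eps_n}&=\E[Y_u\cdot\eta_n]+\E\int_u^T\big[(Y,Z,Z^0)\cdot\partial_\theta F\,\vartheta_n+\partial_\theta\ell\cdot\vartheta_n\big]\d s\\
&\quad+\E\int_u^T\big[Z:\vs K+Z^\perp:R^n\big]\d s+o(1).
\end{aligned}
\end{equation}

Let $Q_n=1+|U^n|+(\tilde\E|\tilde U^n|^2)^{1/2}$, which is bounded in $L^2(\d s\otimes\P)$. Consider the remainder
\[
r_n=\Big(\frac{b^n-b}{\eps_n},\ \Pi R^n,\ \frac{\gamma^n-\gamma}{\eps_n}\Big)-\mathsf AU^n-\partial_\theta F\,\vartheta_n .
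\]
Apply differentiability to the coupling $(X_s,X^n_s)$, conditionally on $B$. For each $k$ it gives $r_n1_{\{Q_n\le k\}}\to0$ almost everywhere. The set $\{Q_n>k\}$ has measure at most $C/k^2$, so $r_n\to0$ in measure. Since $|r_n|\le C(Q_n+w)$ is bounded in $L^2$, it follows that $r_n\to0$ weakly in $L^2$.

The corresponding remainders for $\ell$ and $g$ tend to zero in measure for the same reason. They are bounded by $C(wQ_n+w^2+\eps_nQ_n^2)$, which is uniformly integrable. Hence
\[
\frac{I_n-I}{\eps_n}=\E[\mathsf g\cdot U^n_T]+\E\int_u^T(\mathsf l\cdot U^n+\partial_\theta\ell\cdot\vartheta_n)\d s+o(1).
\]
Now compute $\E[\mathsf g\cdot U^n_T]=\E[Y_T\cdot U^n_T]$ by It\^o's product rule. The $\d W$-coefficient of $U^n$ is $R^n+\vs K+O(\eps_n)$ in $L^2$, and $Z:R^n=Z:\Pi R^n+Z^\perp:R^n$. The terms containing $\mathsf A$ and $\mathsf l$ cancel, and $\E\int(Y,Z,Z^0)\cdot r_n\,\d s\to0$. This proves \eqref{dual}.

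\step{4: Rotation invariance forces $Z^\perp=0$.} Since $Z^\perp\in\ker\Lambda$, the matrix $Z^\perp\vs$ is antisymmetric. Both $Z$ and $\Pi Z$ satisfy \eqref{ZP}, so
\[
Z^\perp=Z^\perp\vs\vs^+=-\vs(Z^\perp)\tr\vs^+ .
\]
It follows that $K^0=\vs^+Z^\perp=\vs^+(Z^\perp\vs)\vs^+$ is antisymmetric and that $\vs K^0=Z^\perp$.

Suppose that $Z^\perp=0$ a.e.\ on $[v,T]$, which is trivially true for $v=T$. Take $u\in[t,v)$ with $C_0\sqrt{v-u}\le\frac12$. Apply Step 3 with $\vartheta_n=0$, $\eta_n=0$ and $K=K^01_{\{|K^0|\le k\}}1_{[u,v]}$.

By L\'evy's theorem, $(\int e^{\eps_nK}\d W,B)$ is a Brownian motion for $(\mathcal F_s)$. The process $X^n$, extended by $X$ on $[t,u]$, solves \eqref{MKV} driven by this Brownian motion. Uniqueness in law gives $I_n=I$. Then \eqref{dual}, the Cauchy--Schwarz inequality and \eqref{gron} give
\[
\E\int_u^v|Z^\perp|^21_{\{|K^0|\le k\}}\d s\le\limsup_n\E\int_u^v|Z^\perp||R^n|\,\d s\le C_0\sqrt{v-u}\ \E\int_u^v|Z^\perp|^2\d s .
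\]
Letting $k\to\infty$ shows that $Z^\perp=0$ on $[u,v]$. Finitely many repetitions cover $[t,T]$.

Thus $Z=\Gamma\vs$ with $\Gamma$ symmetric, and the choice of $\Gamma$ with minimal norm is progressive. By \eqref{adj} and \eqref{rho},
\begin{equation}\label{half}
Z:\dot\rho=\tfrac12\Gamma:\dot\Sigma .
\end{equation}
In particular, $\Gamma:\dot\Sigma$ is integrable.

\step{5: Conclusion.} Take $K=0$ and $u=t$. Given $\theta_n\to\theta$ and $\xi_n\to\xi$ in $L^2$, put $\eps_n=|\theta_n-\theta|+\|\xi_n-\xi\|_{L^2}$ and $\eta_n=(\xi_n-\xi)/\eps_n$. The last integral in \eqref{dual} vanishes, and $Y_t$ is a function of $\xi$. So \eqref{dual} states that $J$ is differentiable at $(\theta,\mu)$, and with \eqref{half} it gives \eqref{grad}. This holds for every initial pair $(t,\mu)$.

Finally take any $u$, with $K=0$, $\vartheta_n=0$ and $\eta_n=\eta$, where $\eta$ is $\mathcal G_u$-measurable and $|\eta|\le1$. Conditioning on $B$ up to time $u$ gives $I=\E J_\theta(u,\mu_u)$ and $I_n=\E J_\theta(u,\Lc(X_u+\eps_n\eta|B))$. By \eqref{dual}, \eqref{LipJ} and dominated convergence,
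\[
\E[\partial_\mu J_\theta(u,\mu_u)(X_u)\cdot\eta]=\E[Y_u\cdot\eta].
\]
Both vectors paired with $\eta$ are $\mathcal G_u$-measurable, so they are equal. \ep

\subsection{Proof of Corollary \ref{cor:V}}\label{app:cor}

The pair $(\check X,X)$ solves an equation of the form \eqref{MKV} in $\R^{2d}$. Its diffusion matrix $\Sigma$ is block diagonal, and its coefficients depend on a law $\mathbf m$ through the second marginal $m^2$. Charge the costs $\ell$ and $g$ to the first component only. Assumption \ref{H1} holds for this model, and its social cost is
\[
\mathbf J_\theta(s,\mathbf m)=\int V_\theta(s,x',m^2)\,m^1(\d x').
\]
Differentiability of $\mathbf J$ at $(\theta,\delta_x\otimes m)$ gives that of $V$ at $(\theta,x,m)$. The bound \eqref{LipJ} for $\mathbf J$ gives a local Lipschitz bound for $V_\theta$. When $q>0$, the law $\check\mu_s$ has moments of all orders. In all cases we may therefore differentiate under the integral at $\mathbf m=\check\mu_s\otimes\mu_s$, along bounded perturbations. This identifies $\partial_\mu\mathbf J_\theta(s,\check\mu_s\otimes\mu_s)(\check X_s,X_s)$ with $(Y^1_s,Y^2_s)$. The result is now \eqref{dY} and \eqref{grad} for $\mathbf J$, with $\Gamma^1,\Gamma^2$ the diagonal blocks of $\Gamma$. \ep

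\section{Proof of Theorem \ref{thm:free}}\label{app:B}

We again take $\beta=0$. For $\beta>0$, multiply $J_\theta$, $Y$, $\Gamma$, $Z^0$, $y$ and $\dot\ell$ by $e^{-\beta s}$ throughout. Constants do not depend on $N,h,\tau,\kappa$.

Relabel the agents by an independent uniform permutation, known at time $0$. This leaves the estimators unchanged and makes the system exchangeable, pairings included. Let $X'$ be the position of the current partner $1'$ of agent $1$. Define the It\^o process $D$ by $D_0=0$ and
\[
\d D=\tfrac12(S^1_k-S^{1'}_k)\,\d(X^1-X^{1'})\quad\text{on }[t_k,t_{k+1}].
\]
Its increment $\Delta_jD$ over the $j$th block is $\Delta_jD^1$. Let $\varpi^N_j$ be the empirical measure of the points $(X^i_{s_j},\Delta_jD^i)$, $i\le N$.

\step{1: Moments and tightness.} For $s\in[t_k,t_{k+1}]$, each coefficient in \eqref{Nsys} differs from its value at $t_k$ by at most $C(|X^i_s-X^i_{t_k}|+\Wc_2(\mu^N_s,\mu^N_{t_k}))$. Assumption \ref{H2}(i), exchangeability, and the Burkholder and Gronwall inequalities give $\E\sup_s|X^1_s|^r\le C_r$ for all $r\ge2$. All moments of the scores, costs and coefficients of agent $1$ are then bounded as well. The same bounds hold for agent $1'$, because $i\mapsto i'$ is a bijection. Hence
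\begin{equation}\label{mom}
\E\big[|X^1_s-X^1_u|^r+|D_s-D_u|^r+\Wc_2(\mu^N_s,\mu^N_u)^r\big]\le C_r|s-u|^{r/2},
\end{equation}
and the same bound holds for $X'$ within each block.

At most one agent in each cube has a partner outside that cube. So, for every $R\ge1$,
\[
\E\big[1\wedge|X'_{s_{j-1}}-X^1_{s_{j-1}}|\big]\le C\big(N^{-1/(2d)}+R^dN^{-1/2}+R^{-2}\big).
\]
The left-hand side therefore tends to $0$ as $N\to\infty$.

Fix $\tau$. By Kolmogorov's criterion, and because a bound on fourth moments gives compactness in $\Pc_2$, the family
\[
\big(B,\ \mu^N,\ (X^i)_{i\ge1},\ X',\ D,\ (\varpi^N_j)_j\big)
\]
is tight. Here we use the product topology, set $X^i=0$ for $i>N$, and treat $X'$ block by block. Take any limit in law along a sequence $N\to\infty$, $h\to0$, and denote it by the same letters without $N$. It satisfies the same moment bounds, and $X'=X^1$ at the start of each block. Thus
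\begin{equation}\label{close}
\sup_s\E|X'_s-X^1_s|^r\le C_r\tau^{r/2}.
\end{equation}

\step{2: Characteristics of the limit.} Before the limit, each drift or covariation rate listed in \eqref{char} below is a polynomial in the scores and the coefficients of at most two agents. We modify it in two ways on each interval $[t_k,t_{k+1})$. First we freeze the states and $\mu^N$ at $t_k$. By \eqref{mom}, this changes its time integral by $O(\sqrt h)$ in every $L^r$. Then we replace it by its conditional expectation given the history just before the actions at $t_k$ are drawn. The errors are martingale differences, so by Burkholder's inequality the integral again changes by $O(\sqrt h)$.

The actions are conditionally independent, the scores are centred, and the pairs are formed before the actions are drawn. By Assumption \ref{H2}(ii), the conditional expectations are
\begin{equation}\label{char}
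\begin{aligned}
\text{drift of }X^i&:\ b_\theta^i, & \text{drift of }D&:\ \tfrac12(\dot b+\dot b'),\\
\langle X^i,B\rangle&:\ \gamma^i, & \langle D,B\rangle&:\ \tfrac12(\dot\gamma+\dot\gamma'),\\
\langle X^i,X^l\rangle&:\ \gamma^i(\gamma^l)\tr+1_{i=l}\Sigma^i,\quad & \langle D,X^1\rangle&:\ \tfrac12\big[\dot\Sigma+(\gamma-\gamma')\dot\gamma\tr+(\dot\gamma+\dot\gamma')\gamma\tr\big].
\end{aligned}
\end{equation}
A superscript $i$, a prime, and no mark mean evaluation for agents $i$, $1'$ and $1$ respectively. To check the last entry, write the rate as
\[
\tfrac12(S-S')\big[\sigma\sigma\tr+(\sigma^0-\sigma^{0\prime})(\sigma^0-\gamma)\tr\big]+\tfrac12(S-S')(\sigma^0-\sigma^{0\prime})\gamma\tr .
\]
In the first product, the terms containing $S'$ have mean zero, because $S'$ and $\sigma^0-\gamma$ are centred. The terms containing $S$ have mean $\frac12[\dot\Sigma+(\gamma-\gamma')\dot\gamma\tr]$. The second product has mean $\frac12(\dot\gamma+\dot\gamma')\gamma\tr$.

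The functions in \eqref{char} are continuous with polynomial growth. Their Riemann sums thus converge jointly with the processes, and by uniform integrability the associated martingale identities pass to the limit. In the filtration generated by $(B,\mu,(X^i),X',D)$, the process $B$ is therefore a Brownian motion, and \eqref{char} gives the drifts and covariation rates of the limit. In particular, the martingales
\[
M^i=X^i-X^i_0-\int b^i_\theta\,\d s-\int\gamma^i\,\d B
\]
are orthogonal to each other and to $B$, with $\d\langle M^i,M^i\rangle=\Sigma^i\d s$, and
\begin{equation}\label{DM}
\d\langle D,M^1\rangle=\tfrac12\big[\dot\Sigma+(\gamma-\gamma')\dot\gamma\tr\big]\d s .
\end{equation}

\step{3: Identification of the population.} On an extension of the space, $M^i=\int\vs^i\,\d W^i$, where $B,W^1,W^2,\dots$ are independent Brownian motions and the $W^i$ are now $d$-dimensional. Let $\hat X^i$ solve \eqref{MKV} with data $(X^i_0,W^i,B)$. These processes are i.i.d.\ given $B$, with conditional marginal laws $\hat\mu_s$.

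For bounded continuous $\phi$ and $n\le N$, exchangeability gives, before the limit,
\[
\E\Big|\frac1n\sum_{i\le n}\phi(X^i_s)-\int\phi\,\d\mu^N_s\Big|^2\le\frac{\|\phi\|_\infty^2}n .
\]
This bound passes to the limit. As $n\to\infty$ along the squares, the empirical measures of $(X^i_s)_{i\le n}$ and $(\hat X^i_s)_{i\le n}$ thus converge weakly to $\mu_s$ and $\hat\mu_s$, almost surely. Lower semicontinuity of $\Wc_2$ and Fatou's lemma give
\[
\E\,\Wc_2(\mu_s,\hat\mu_s)^2\le e(s):=\sup_i\E|X^i_s-\hat X^i_s|^2 .
\]
The Lipschitz bounds then yield $e(s)\le C\int_0^se(u)\,\d u$, so $e=0$. Hence $(X^1,\mu)$ solves \eqref{MKV}.

Let $Y,\Gamma,Z^0$ be the processes of Theorem \ref{thm:grad} for $X^1$. The decomposition \eqref{dY} remains valid in the present filtration, since $M^1$ and $B$ are martingales in it.

\step{4: The block sums.} We show that
\begin{equation}\label{key}
\Big|\sum_j\E[Y_{s_j}\cdot\Delta_jD]-\E\int_0^TH(s,X^1_s,\mu_s;Y_s,\Gamma_s,Z^0_s)\,\d s\Big|\le\omega(\tau).
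\end{equation}
Write $Y_{s_j}=Y_{s_{j-1}}+\Delta_jY$. By \eqref{dY}, $\sum_j\int_{s_{j-1}}^{s_j}\E|Y_s-Y_{s_{j-1}}|^2\d s\le C\tau$. Therefore
\[
\sum_j\E[Y_{s_{j-1}}\cdot\Delta_jD]=\E\int_0^TY\cdot\tfrac12(\dot b+\dot b')\,\d s+O(\sqrt\tau).
\]
The squared block increments of the drifts of $Y$ and $D$ have expected sum $O(\tau)$, and those of their martingale parts have expected sum $O(1)$. So $\sum_j\E[\Delta_jY\cdot\Delta_jD]=\E\,{\rm Tr}\langle Y,D\rangle_T+O(\sqrt\tau)$. On each set $\{|\Gamma|\le k\}$, and hence everywhere, \eqref{dY}, \eqref{char} and \eqref{DM} give
\[
\d\,{\rm Tr}\langle Y,D\rangle=\tfrac12\big[\Gamma:\dot\Sigma+(\Gamma\dot\gamma):(\gamma-\gamma')+Z^0:(\dot\gamma+\dot\gamma')\big]\d s .
\]

We have no bound on $\Gamma$ itself. However, $\dot\gamma=\int S(\sigma^0-\gamma)\,\d\pi_\theta$, so
\[
|\Gamma\dot\gamma|^2\le\int S^2\d\pi_\theta\int|\Gamma(\sigma^0-\gamma)|^2\d\pi_\theta\le C_2\,w^{q_2}\,|\Gamma\vs|^2 .
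\]
Since $\gamma$ is Lipschitz, \eqref{close} and H\"older's inequality show that the middle term contributes $O(\sqrt\tau)$. The left-hand side of \eqref{key} is thus at most
\[
C\sqrt\tau+C\big\|(\dot b',\dot\gamma')-(\dot b,\dot\gamma)\big\|_{L^2(\d s\otimes\P)}.
\]
If $\dot b$ and $\dot\gamma$ are Lipschitz in $x$, this is $O(\sqrt\tau)$ by \eqref{close}. In general, split the norm according to whether $|X'-X^1|\le\tau^{1/4}$. On that event, bound the difference by the oscillation of $(\dot b,\dot\gamma)$ on the ball of radius $\tau^{1/4}$ around $X^1$, and use dominated convergence. On its complement, use \eqref{close} and polynomial growth. The law of $(X^1,\mu)$ depends neither on $\tau$ nor on the limit point. We obtain a bound $\omega(\tau)\to0$ that is valid for all limit points.

\step{5: Proof of (b).} Before the limit, $\E\hat C=h\sum_k\E\,\dot\ell(t_k,X^1_{t_k},\mu^N_{t_k})$. By exchangeability, continuity and uniform integrability, along the chosen sequence,
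\[
\E\hat G[y]\longrightarrow\E\int_0^T\dot\ell\,\d s+\sum_j\E\big[y(s_j,X^1_{s_j},\mu_{s_j})\cdot\Delta_jD\big].
\]
Replacing $y$ by $Y$ changes the sum by at most $\eps\sum_j\|\Delta_jD\|_{L^2}\le C\eps/\sqrt\tau$. The bound on the bias now follows from \eqref{key} and \eqref{grad}.

For the second moment, $\hat C$ is bounded in $L^2$, and by Jensen's inequality it suffices to treat the term $i=1$ of \eqref{Gy}. Put $y_j=y(s_j,X^1_{s_j},\mu^N_{s_j})$. The sum $\sum_jy_{j-1}\cdot\Delta_jD$ is an It\^o integral against $D$, and is bounded in $L^2$ by Step 1. Each of the $T/\tau$ terms $(y_j-y_{j-1})\cdot\Delta_jD$ has $L^2$ norm $O(\tau)$, by \eqref{mom}.

\step{6: Proof of (a).} Let $\varpi\in\Pc_2(\R^{2d})$ have first marginal $m$. Let $\varpi^\kappa$ be its image under $(x,z)\mapsto x+\kappa z$, and put
\[
\Phi_{j,\kappa}(\varpi)=\frac{J_\theta(s_j,\varpi^\kappa)-J_\theta(s_j,m)}\kappa,\qquad \Phi_{j,0}(\varpi)=\int\partial_\mu J_\theta(s_j,m)(x)\cdot z\ \varpi(\d x,\d z).
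\]
Then $\hat G_\kappa=\hat C+\sum_j\Phi_{j,\kappa}(\varpi^N_j)$. With $\varrho=(\int|z|^2\d\varpi)^{1/2}$, the bound \eqref{LipJ} gives
\begin{equation}\label{Phi}
|\Phi_{j,\kappa}(\varpi)|\le C\big(1+M_2(m)+\varrho\big)^{q+1}\varrho,\qquad 0\le\kappa\le1 .
\end{equation}
By \eqref{mom}, each $\Phi_{j,\kappa}(\varpi_j^N)$ has $L^2$ norm $O(\sqrt\tau)$. This proves $\E|\hat G_\kappa|^2\le C/\tau$.

For $\kappa>0$ the map $\Phi_{j,\kappa}$ is continuous. So, along the chosen sequence,
\[
\E\hat G_\kappa\longrightarrow\E\int_0^T\dot\ell\,\d s+\sum_j\E\,\Phi_{j,\kappa}(\varpi_j).
\]
By exchangeability, the conditional law of $(X^1_{s_j},\Delta_jD)$ given $\varpi^N_j$ is $\varpi_j^N$. This property passes to the limit, and it gives $\E\,\Phi_{j,0}(\varpi_j)=\E[Y_{s_j}\cdot\Delta_jD]$. In view of \eqref{key} and \eqref{grad}, it remains to show that $\E|\Phi_{j,\kappa}(\varpi_j)-\Phi_{j,0}(\varpi_j)|\to0$ as $\kappa\to0$, uniformly over limit points.

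Fix $j$, let $\kappa_n\to0$, and let $\varpi_{j,n}$ come from arbitrary limit points. By Step 3 their first marginals all have the same law. We can therefore realise them on one probability space with a common first marginal $\mu_{s_j}$. The corresponding variables $\varrho_n$ are bounded in every $L^r$. By Theorem \ref{thm:grad}, $J_\theta(s_j,\cdot)$ is differentiable at $\mu_{s_j}$, so for each $k$,
\[
(\Phi_{j,\kappa_n}-\Phi_{j,0})(\varpi_{j,n})\,1_{\{\varrho_n\le k\}}\longrightarrow0\quad\text{a.s.}
\]
The difference thus tends to $0$ in probability, and in $L^1$ by \eqref{Phi}. \ep

\end{document}
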